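\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\em Proof:}\ \ }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf A Converse Lyapunov Theorem for\\
Robustly Stable Slowly Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient frozen-time condition for a nonlinear slowly time-varying system to be uniformly globally asymptotically stable at all sufficiently slow speeds, with a robustness margin that does not depend on the speed. We assume linear growth and uniform continuity, with homogeneous limits at the origin and at infinity. The frozen dynamics may be quasi-periodically forced, and they may be unstable, multistable, or chaotic. The condition consists of two convex differential inequalities in which the speed does not appear. Any solution of them yields strict Lyapunov functions for all slow speeds through a single formula. We extend the result to non-exponential dynamics, whose radial growth and radial margin are measured by a nonlinear gauge. We also show that the margin is automatic for $C^0$-generic periodic systems without fast forcing or disturbances. An example shows that the known conditions of stability on average are not necessary.
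\end{abstract}

\section{Introduction}

We consider nonlinear slowly time-varying systems
\begin{equation}\label{stv}
\dot x=f(x,\theta,t/\alpha,w),\qquad \dot\theta=\omega,
\end{equation}
where $x\in\R^n$ and the constant $\alpha>0$ is large. The phases $\theta\in\mathbb{T}^m$ carry periodic or quasi-periodic dependence on the fast time, and $w$ is a measurable disturbance or switching signal. Either may be absent. The basic question is whether (\ref{stv}) is uniformly globally asymptotically stable (UGAS) for all large $\alpha$. The classical way to answer it is to study the frozen dynamics
\begin{equation}\label{frozen}
\dot x=f(x,\theta,\tau,w),\qquad \dot\theta=\omega,
\end{equation}
in which $\tau$ is a constant.

This method has produced increasingly general sufficient conditions. The standard ones require every frozen system to be stable \cite{K}. Solo \cite{S} and Peuteman and Aeyels \cite{PA} let the frozen decay rate change sign, as long as it is positive on average. Mazenc and Malisoff \cite{MM} dispensed with exponential estimates and obtained explicit Lyapunov functions $e^{\alpha Q(t/\alpha)}V(x,t,t/\alpha)$. Averaging theories for general fast dynamics supply further sufficient conditions, typically for practical stability \cite{A1,A2,TMN}. In the opposite direction, Millionshchikov's rotation method \cite{Mi} shows that averaged conditions are necessary for robust stability of linear systems. Della Rossa and Tanwani \cite{DT} proved a converse theorem for average dwell-time switching among stable modes.

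We know of no converse result for nonlinear systems whose frozen dynamics may be unstable. There, two effects escape any average of frozen decay rates. First, the state can be held at a nonzero frozen attractor while the origin is strongly attracting. Second, a state that does approach the origin falls to a distance of order $e^{-\alpha}$, and can then sit out a long period of instability. This is delayed loss of stability \cite{BCDD,N}. Stability therefore depends on the order in which the frozen phase portraits occur.

Our main result, Theorem \ref{th1}, shows that the frozen dynamics method can nevertheless be made complete. It concerns systems with linear growth and homogeneous limits at $0$ and $\infty$ (Assumption \ref{as1}). Such a system is UGAS for large $\alpha$, with a margin independent of $\alpha$, if and only if two inequalities for the frozen vector field have a solution $(S,U)$. In that case $e^{2(\alpha S+U)}$ is a Lyapunov function for every large $\alpha$. This is the form used in \cite{MM}, except that the exponent $S$ may now depend on the state and on the additional slow variable $r=\alpha^{-1}\ln|x|$. These two dependences account for the two effects above.

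Section \ref{defs} contains our definitions and a lemma on frozen trajectories. The main result is stated in Section \ref{mains} and proved in Section \ref{mainp}. Section \ref{nonex} treats non-exponential dynamics, and Section \ref{gen} removes the robustness hypothesis for generic periodic systems. Examples are in Section \ref{ex}. Section \ref{iss} covers actuator and measurement errors, and Section \ref{concl} lists some open cases.

\section{Definitions, Assumptions, and Lemmas}\label{defs}

The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ are the usual ones \cite{K}. Norms are Euclidean, and subscripts on Lyapunov-like functions denote partial gradients. Time ranges over $\R$, the signal $w$ takes values in a compact metric space $\mathcal{W}$, and $\mathbb{T}^m$ is a product of unit circles. We assume that $f$ vanishes at $x=0$. For $x\ne0$, set
\[
\rho=\ln|x|,\qquad v=(x/|x|,\theta),\qquad \zeta=\tanh\rho,\qquad y=(v,\zeta).
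\]
Then $v$ lies in $N:=S^{n-1}\times\mathbb{T}^m$, and $y$ lies in $M:=N\times[-1,1]\subset\R^k$, where $k=n+2m+1$. The faces $\zeta=-1$ and $\zeta=1$ represent the origin and infinity. The system (\ref{stv}) becomes
\begin{equation}\label{polar}
\dot\rho=h(y,t/\alpha,w),\qquad \dot v=H(y,t/\alpha,w).
\end{equation}
Here $h=x^\top f/|x|^2$, and $H$ consists of the part of $f/|x|$ orthogonal to $x$, together with $\omega$. Thus $\dot y=F:=(H,(1-\zeta^2)h)$.

\begin{assumption}\label{as1}
The functions $h$ and $H$ extend to bounded, uniformly continuous functions on $M\times\R\times\mathcal{W}$.
\end{assumption}

For instance, this holds if $f$ is continuous and periodic in $\tau$, and $f(sx,\cdot)/s$ converges uniformly on $|x|=1$ both as $s\to0^+$ and as $s\to\infty$. Periodicity is not required in general.

Fix $L$ with $|h|+|H|\le L-1$. Let $h_\pm$ and $H_\pm$ be the restrictions of $h$ and $H$ to $\zeta=\pm1$. Substituting them in (\ref{polar}) gives the two {\em limit systems}, which are invariant under the addition of constants to $\rho$. The nearest point retraction onto $M$ is defined near $M$. We extend $F$ and $h$ to all $y\in\R^k$ by composing with it and multiplying by a cutoff that equals $1$ near $M$.

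Every curve below comes with a measurable signal $w$, which is cut, pasted, and reparametrized along with the curve. We usually omit $w$ from the notation. Curves are absolutely continuous, and bounds on their derivatives hold almost everywhere.

\begin{definition}\label{ugas}
A {\em $\delta$-solution} of (\ref{stv}) is a curve $(\rho,v)$ in $\R\times N$ with
\[
|\dot\rho-h(y,t/\alpha)|\le\delta,\qquad |\dot v-H(y,t/\alpha)|\le\delta .
\]
The system is {\em UGAS with margin $\delta$} if there is $\beta\in\mathcal{KL}$ such that $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for all $\delta$-solutions and all $t\ge t_0$. UGAS alone refers to $\delta=0$. A {\em Lyapunov function with margin $\delta$} is a $C^1$ function $V(x,\theta,t)$ that lies between two $\mathcal{K}_\infty$ functions of $|x|$ and satisfies $\dot V\le-cV$ along all $\delta$-solutions, for some $c>0$.
\end{definition}

Up to a factor $2$ in $\delta$, a margin means that we may add errors of size $\delta|x|$ to $\dot x$ and of size $\delta$ to $\dot\theta$. The function $\beta$ may depend on $\alpha$ in any way.

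A {\em $\lambda$-arc at $\tau$} is a curve $y$ in $\R^k$, defined on a compact interval, with $|\dot y-F(y,\tau)|\le\lambda$. Its {\em mean} is the time average of $h(y,\tau)$. The next lemma uses the decomposition of chains into cycles that is familiar from \cite{C,CK}.

\begin{lemma}\label{loops}
Let $Y\subset\R^k$ be bounded and $\eta>0$. There are $T,T_*\ge1$ such that the following hold for all $\tau$, all $\lambda\le1$, and every $\lambda$-arc $y$ at $\tau$ with values in $Y$.
\begin{itemize}
\item[(A)] The endpoints of $y$ are joined by a $(\lambda+\eta)$-arc of duration at most $T$.
\item[(B)] If $y$ has duration $T$ and mean $\bar h$, then some closed $(\lambda+\eta)$-arc through a point of $y$ has duration in $[1,T]$ and mean at most $\bar h+\eta$. There is also such an arc with mean at least $\bar h-\eta$.
\item[(C)] Let $\bar h$ be a convex combination of means of subarcs of $y$ of duration $T$. For each $T'\ge T_*$, the endpoints of $y$ are joined by a $(\lambda+2\eta)$-arc of duration $T'$ whose mean is within $2\eta$ of $\bar h$.
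\end{itemize}
All the new arcs stay within $\eta$ of the range of $y$. The same statements hold for arcs in $N$, with $(H_\pm,h_\pm)$ in place of $(F,h)$.
\end{lemma}

\pf The final point of an arc of duration at least $1$ can be moved by a distance $d$ by adding a linear correction on the last unit interval. For arcs in $N$, we then project back to $N$. Positions and velocities change by $O(d)$. Choose $d$ so small that any move by at most $d$ changes $y$, $\dot y-F$, and $h$ by at most $\eta/2$. Partition $Y$ into $J$ cells of diameter at most $d$.

We may assume that $y$ starts at time $0$ and has duration at least $1$. Put $t_1=1$. Let $t_i'$ be the last integer time at which $y$ is in the cell of $y(t_i)$, put $t_{i+1}=t_i'+1$, and continue until the arc ends. No cell is used twice. Hence the intervals $[t_i,t_i']$ cover all but at most $J+1$ units of time. Take $T=(J+1)\max\{1,4L/\eta\}$.

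For (A), delete these intervals, and move the final point of each retained piece $[t_i-1,t_i]$ to $y(t_i')$. For (B), note that the average of $h$ over the union of the intervals is within $2L(J+1)/T\le\eta/2$ of $\bar h$. So one interval of positive length has mean at most $\bar h+\eta/2$, and one has mean at least $\bar h-\eta/2$. Close each of them by moving its final point.

For (C), apply (B) to a subarc with mean at most $\bar h$ and to one with mean at least $\bar h$. This gives two closed arcs with durations $P_i$ and means $\bar h_i$, and some convex combination $p_1\bar h_1+p_2\bar h_2$ is within $\eta$ of $\bar h$. Cut $y$ at the two base points, shorten the three pieces by (A), and insert $\lfloor p_iT'/P_i\rfloor$ turns of the $i$th closed arc. The duration is now within $3T$ of $T'$, and the integral of $h$ is within $5LT$ of $T'(p_1\bar h_1+p_2\bar h_2)$. For large $T'$, a linear change of time finishes the proof. \eop

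\section{Statement of Main Result and Remarks}\label{mains}

For large $\alpha$, the variable $r=\rho/\alpha$ is close to zero unless $y$ is close to a face of $M$. Accordingly, for $\kappa\in[0,1)$ we let $X_\kappa$ be the set of $(y,r,\tau)\in M\times\R^2$ such that
\[
r>\kappa\ \Rightarrow\ \zeta\ge1-\kappa,\qquad\qquad r<-\kappa\ \Rightarrow\ \zeta\le-1+\kappa .
\]

\begin{definition}\label{cert}
A {\em frozen certificate} is a pair of $C^1$ functions $S,U$ of $(y,r,\tau)\in\R^{k+2}$ for which there are constants $B,c>0$ and $\kappa\in(0,1)$ such that
\begin{itemize}
\item[$A_1$] $|S-r|$, $|U|$, $|\nabla S|$, and $|\nabla U|$ are at most $B$,
\item[$A_2$] $S_yF+\kappa|S_y|\le0$, and
\item[$A_3$] $S_\tau+S_rh+U_yF\le-c$
\end{itemize}
hold on $X_\kappa$ for all $w\in\mathcal{W}$.
\end{definition}

These conditions involve only the frozen dynamics (\ref{frozen}). For fixed constants they are convex in $(S,U)$. Condition $A_2$ says that $S$ cannot increase along slightly perturbed frozen trajectories. Condition $A_3$ says that the slow drift of $(r,\tau)$ decreases $S$ on average along frozen trajectories.

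\begin{theorem}\label{th1}
Under Assumption \ref{as1}, the following are equivalent.
\begin{itemize}
\item[(i)] For some $\delta>0$, there are arbitrarily large $\alpha$ for which (\ref{stv}) is UGAS with margin $\delta$.
\item[(ii)] There is a frozen certificate $(S,U)$.
\item[(iii)] There are $\delta,\alpha_0,C,c_0>0$ such that for every $\alpha\ge\alpha_0$, all $\delta$-solutions satisfy $|x(t)|\le e^{C\alpha-c_0(t-t_0)}|x(t_0)|$ for $t\ge t_0$.
\end{itemize}
For any frozen certificate and all large $\alpha$,
\begin{equation}\label{lf}
V_\alpha(x,\theta,t):=\exp\left[2\alpha S\Big(y,\frac{\rho}{\alpha},\frac t\alpha\Big)+2U\Big(y,\frac{\rho}{\alpha},\frac t\alpha\Big)\right],\qquad V_\alpha(0,\theta,t):=0,
\end{equation}
is a Lyapunov function for (\ref{stv}), with a positive margin independent of $\alpha$. Moreover, for each $\delta>0$ there is $\alpha_*$ such that UGAS with margin $\delta$ at a single $\alpha\ge\alpha_*$ implies (ii), with $S$ and $U$ of class $C^\infty$.
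\end{theorem}

The proof chooses $\alpha_*$ using only $\delta$, the dimensions, $L$, and a modulus of continuity of $(h,H)$.

\begin{remark}\label{compare}
In our notation, the main theorem of \cite{MM} assumes a function $V(x,t,\tau)$ lying between two $\mathcal{K}_\infty$ functions of $|x|$, a bounded continuous $q$, and positive constants $c_a,c_b,T_0$ with
\begin{equation}\label{mm}
V_t+V_xf\le-q(\tau)V,\qquad |V_\tau|\le c_aV,\qquad \int_{\tau-T_0}^\tau q\ge c_b .
\end{equation}
Suppose that $V=x^\top P(\theta,\tau)x$, where $P$, $P^{-1}$, and $\nabla P$ are bounded. Then
\[
S=r+\frac1{2T_0}\int_{\tau-T_0}^\tau\int_s^\tau q(l)\,dl\,ds,\qquad U=\frac12\ln\frac{V}{|x|^2}
\]
is a frozen certificate, and (\ref{lf}) is the Lyapunov function of \cite{MM}. Section \ref{trap} gives a system that satisfies (i) but admits neither (\ref{mm}) nor any certificate with $S-r$ independent of $r$.
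\end{remark}

\begin{remark}
No growth condition at infinity is needed if $x^\top f\le-c|x|^2$ outside some ball, with $c>0$. For small $\delta$, the ball is invariant and uniformly attractive. Interpolating from $f$ to $-x$ outside the ball therefore does not affect (i), and the theorem can be applied to the modified system.
\end{remark}

\begin{remark}
Several ingredients are classical. The variable $\alpha^{-1}\ln|x|$ comes from the theory of canards \cite{BCDD}. Averaged Lyapunov inequalities appear as sufficient conditions in \cite{A2}. We build $S$ by smoothing a supremum over perturbed trajectories, as in converse theorems for a single system \cite{LSW}, and $U$ is a subaction in the spirit of \cite{Ma}. The main difficulty is that $\rho$ and $r$, which are two readings of the same quantity, must be treated as independent variables. Lemma \ref{key} shows that this creates no spurious instability.
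\end{remark}

\section{Proof of Theorem \ref{th1}}\label{mainp}

Clearly (iii) implies (i). We show first that (ii) implies (iii), and then that (i) implies (ii).

\subsection{Sufficiency}\label{suff}

Let $(S,U)$ be a frozen certificate, and take
\[
\delta=\min\Big\{\frac\kappa2,\frac{c}{12B}\Big\},\qquad
\alpha\ge\alpha_0:=\max\Big\{1,\frac{\tanh^{-1}(1-\kappa)}{\kappa},\frac{4B(L+1)}c\Big\}.
\]
Then $(y,\rho/\alpha,t/\alpha)\in X_\kappa$ for all $x\neq0$. Along a $\delta$-solution, $|\dot y-F|\le2\delta\le\kappa$, so $S_y\dot y\le0$ by $A_2$. Hence $A_1$ and $A_3$ give
\[
\begin{array}{rcl}
\dfrac{d}{dt}(\alpha S+U)&=&\alpha S_y\dot y+S_r\dot\rho+S_\tau+U_y\dot y+\dfrac{U_r\dot\rho+U_\tau}{\alpha}\\[.8em]
&\le&-c+3B\delta+\dfrac{B(L+1)}\alpha\ \le\ -\dfrac c2 .
\end{array}
\]
Also $|\alpha S+U-\rho|\le2B\alpha$. Therefore
\begin{equation}\label{bounds}
\dot V_\alpha\le-cV_\alpha,\qquad e^{-4B\alpha}|x|^2\le V_\alpha\le e^{4B\alpha}|x|^2 .
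\end{equation}
For fixed $\alpha$, the first derivatives of $V_\alpha$ are $O(|x|)$ as $x\to0$, so $V_\alpha$ is $C^1$. This proves (iii) and the assertion about (\ref{lf}).

\subsection{Making the depth an independent variable}

An {\em $(\varepsilon,\lambda)$-motion} is a curve $(y,r,\tau)$ in $\R^{k+2}$, defined on a compact interval, with
\[
|\dot y-F(y,\tau)|\le\lambda,\qquad |\dot r-\varepsilon h(y,\tau)|\le\varepsilon\lambda,\qquad \dot\tau=\varepsilon .
\]
We write $\Delta$ for the increment of a quantity along a curve, and $K^\lambda$ for the open $\lambda$-neighborhood of $X_0$ in $\R^{k+2}$. Unlike a solution, a motion can reach and leave the faces of $M$ in finite time.

\begin{lemma}\label{key}
For each $\delta_0\in(0,1]$ there are $\nu\in(0,1)$ and $\alpha_1$ with the following property. If $\alpha\ge\alpha_1$ and (\ref{stv}) is UGAS with margin $\delta_0$, then there are $C,c>0$ such that
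\begin{equation}\label{decay}
\Delta r+c\,\Delta\tau\le C
\end{equation}
along every $(1/\alpha,\nu)$-motion in $K^\nu$.
\end{lemma}

\pf {\em Step 1: Constants.} Put $\delta=\delta_0/10$. Choose $R>0$ so that $h$ and $H$ are within $\delta$ of $h_\pm$ and $H_\pm$ when $\pm\rho\ge R$. We call these two regions the {\em ends}. Choose $b>0$ so that $h$ and $H$ change by at most $\delta$ when $\tau$ changes by at most $2b$. Let $T$ be given by Lemma \ref{loops} for arcs in $N$, both limit systems, and $\eta=\delta$. Set
\[
D_0=\frac{L^2T}{\delta},\qquad E_0=\frac{5D_0}\delta+3T,\qquad R'=R+\frac{L^2E_0}\delta,\qquad \alpha_1=\frac{2LE_0}{\delta b},
\]
and $R''=(R+R')/2$. Note that $R'-R''=R''-R>LT$.

Given a $(1/\alpha,\nu)$-motion in $K^\nu$, shift time so that $\tau=t/\alpha$, and retract $y$ onto $M$. This gives continuous functions $v(t)\in N$ and $\rho(t)\in[-\infty,\infty]$. We fix $\nu\le\delta^2b/(12L)$ so small that, for every such motion and every $\alpha$,
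\begin{itemize}
\item[(P1)] $|\dot v-H|\le\delta$ and $|\alpha\dot r-h|\le\delta$;
\item[(P2)] $|\dot\rho-h|\le\delta$ on intervals where $|\rho|\le R'$;
\item[(P3)] $r\le\nu$ when $\rho\le R'$, and $r\ge-\nu$ when $\rho\ge-R'$.
\end{itemize}
This is possible because the errors in (P1) and (P2) are $O(\nu)$ and at most $\nu\cosh^2R'$, respectively, and (P3) holds once $\nu<1-\tanh R'$.

Now let $\alpha\ge\alpha_1$ and assume UGAS with margin $\delta_0$. Choose $R_1>R$ so that $\delta_0$-solutions starting at $\rho=-R_1$ remain in $\rho<-R$. Choose $T_1$ so that $\delta_0$-solutions starting in $\rho\le R+1$ lie in $\rho<-R_1-1$ once a time $T_1$ has elapsed.

\smallskip
{\em Step 2: Intervals spent in one end.} On such an interval, the curve $(\alpha r+a,v)$ is a $2\delta$-solution of the limit system for every constant $a$. It is thus a $3\delta$-solution of (\ref{stv}) as long as it lies in the same end. Start it at any time, from the level $-R_1$ in the lower end or $R+1$ in the upper end. In the first case it never leaves the end. In the second it can leave only after falling by $1$. So in both cases $\alpha r$ falls by $1$ within time $T_1$, unless the interval terminates first. Iterating, and using $|\alpha\dot r|\le L$, we get
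\begin{equation}\label{endest}
\alpha\,\Delta r+\Delta t/T_1\le1+LT_1 .
\end{equation}

This applies before the first visit to $|\rho|\le R$ and after the last one, or to the whole motion if there is no visit. Let $I$ be the interval between the first and last visits. We shall construct a $\delta_0$-solution on $I$ with the same endpoints as $(\rho,v)$. Then $I$ has length at most $T_1$, so (\ref{endest}) also holds on $I$. Adding the three estimates gives (\ref{decay}) with $c=1/T_1$.

Call a component $(t_0,t_3)$ of $\{t\in I:|\rho(t)|>R\}$ an {\em excursion} if $|\rho|$ reaches $R'$ on it. Each excursion lasts at least $(R'-R)/L$, so there are finitely many. Outside them, $(\rho,v)$ is already a $\delta$-solution. It suffices to replace each excursion by a $\delta_0$-solution on $[t_0,t_3]$ with the same endpoints. This construction does not use stability, so by symmetry we treat the lower end. Let $t_1$ and $t_2$ be the first and last times of the excursion at which $\rho=-R'$. On $[t_0,t_1]$ and $[t_2,t_3]$, the curve $(\rho,v)$ is a $2\delta$-solution of the limit system.

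\smallskip
{\em Step 3: Descents and ascents of prescribed size.} Between its last passage through $-R''$ before $t_1$ and the time $t_1$, the function $\rho$ falls by more than $LT$. So this stretch contains an interval of length $T$ on which $\rho\le-R''$ and $\Delta\rho\le0$. Freeze $\tau$ at the start of that interval. Since $T\le b\alpha$, the curve $v$ is there a $3\delta$-arc for $(H_-,h_-)$ with mean at most $3\delta$. Lemma \ref{loops}(B) gives a closed $4\delta$-arc through a point $v(s_-)$ of it, with duration $P\in[1,T]$ and mean at most $4\delta$.

Along this closed arc, let $\dot\rho=h_--5\delta$. Then $\rho$ falls by $m_-P$ per turn, where $m_-\in[\delta,L]$. Given $D\ge D_0$, make $\lceil D/(m_-P)\rceil$ turns. This takes time at least $D/L$ and overshoots $D$ by at most $LT$. Adding a constant in $[0,\delta]$ to $\dot\rho$ removes the overshoot. We obtain a {\em descent} by exactly $D$, which is a $5\delta$-solution of the frozen limit system. Its duration lies in $[D/m_-,D/m_-+T]$, and it never rises more than $LT$ above its initial level.

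In the same way, we find $s_+\in[t_2,t_3]$ with $\rho(s_+)\le-R''$, and $m_+\in[\delta,L]$. For each $D\ge D_0$ there is an {\em ascent} by $D$ based at $v(s_+)$. Its duration lies in $[D/m_+,D/m_++T]$, and it never rises more than $LT$ above its final level.

\smallskip
{\em Step 4: Rebuilding the excursion.} Insert a descent by $D_-$ at $s_-$, and lower the piece on $[s_-,t_1]$ by $D_-$. Lower the piece on $[t_2,s_+]$ by $D_+$, and insert an ascent by $D_+$ at $s_+$. Join the lowered pieces by a middle piece that runs from $v(t_1)$ to $v(t_2)$. If its radial increment is $G$, the pieces fit together when $D_+=D_--G$. Write $t_3-t_0+E$ for the new total duration. There are two cases.

If $t_2-t_1\ge b\alpha$, the middle piece is a translate of $(\alpha r,v)$ on $[t_1,t_2]$. By (P3), $|G|\le2\nu\alpha$, and the piece rises at most $2\nu\alpha$ above its initial level. Take $D_-=D_0+2\nu\alpha$. Then $D_+\ge D_0$ and
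\[
0\le E\le(2D_0+6\nu\alpha)/\delta+2T\le\delta b\alpha/L .
\]

If $t_2-t_1<b\alpha$, then $v$ is a $3\delta$-arc at $t_1/\alpha$ on $[t_1,t_2]$. Shorten it by Lemma \ref{loops}(A), and let $\dot\rho=h_-$ along the result. The total variation of $\rho$ on this middle piece is at most $LT\le D_0$. As $D_-$ ranges over $[2D_0,\infty)$, we have $D_+\ge D_0$, and $D_-/m_-+D_+/m_+$ takes every value in $[5D_0/\delta,\infty)$. Choose the value $\max\{t_2-t_1,5D_0/\delta\}$. Then $0\le E\le E_0$.

In both cases the new curve stays in $\rho\le-R$. By our choices of $R'$ and $\alpha_1$,
\[
E\le(\delta/L)\min\{t_3-t_0,\ b\alpha\}.
\]
Speed the curve up uniformly so that it is defined on $[t_0,t_3]$. This changes $\dot\rho$ and $\dot v$ by at most $\delta$. The descent and ascent together last at most $b\alpha+E$. Hence the time now assigned to any point differs by at most $b\alpha+2E+T\le2b\alpha$ from the time at which we evaluated the vector field there. This costs another $\delta$, and so does the passage from the limit system to (\ref{polar}). The result is an $8\delta$-solution, as required. \eop

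\subsection{Construction of $S$}

Fix $\delta_0\in(0,1]$, take $\nu$ and $\alpha_1$ from Lemma \ref{key}, and put $\eta=\nu/5$. From now on, $T$ and $T_*$ are given by Lemma \ref{loops} for this $\eta$, with $Y$ the unit neighborhood of $M$. Choose $\sigma>0$ so that $3\sigma(L+1)\le\eta$, and so that $F$ and $h$ change by at most $\eta$ when $\tau$ changes by at most $3\sigma$. Set $\alpha_*=\max\{\alpha_1,T_*/\sigma\}$. Assume UGAS with margin $\delta_0$ for one $\alpha\ge\alpha_*$, so that (\ref{decay}) holds.

A {\em step} is an $(\varepsilon,\lambda)$-motion in $K^\eta$ with $\lambda<\eta$, such that either $\varepsilon=0$, or else $0<\varepsilon\le\sigma/T$ and the duration is $T$. An {\em itinerary} is a finite, possibly empty, concatenation of steps. The speed $\varepsilon$ may change from step to step.

\begin{lemma}\label{itin}
There is $C'$ such that $\Delta r+c\,\Delta\tau\le C'$ along all itineraries.
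\end{lemma}

\pf If $\Delta\tau<\sigma$, use $|\Delta r|\le L\,\Delta\tau$. Otherwise, group the steps into consecutive blocks on each of which $\Delta\tau\in[\sigma,3\sigma]$. By (\ref{decay}), it suffices to replace each block by a $(1/\alpha,\nu)$-motion in $K^\nu$ with the same endpoints.

On a block that starts at $\tau_0$, the curve $y$ is a $2\eta$-arc at $\tau_0$. The ratio $\Delta r/\Delta\tau$ is within $2\eta$ of a convex combination of means of subarcs of duration $T$. Lemma \ref{loops}(C) gives a $4\eta$-arc $\tilde y$ of duration $\alpha\Delta\tau$, with the same endpoints and with mean within $4\eta$ of $\Delta r/\Delta\tau$. Along it, let $\dot\tau=1/\alpha$ and $\alpha\dot r=h(\tilde y,\tau_0)+a$, where the constant $a\in[-4\eta,4\eta]$ is chosen to reproduce $\Delta r$. This is a $(1/\alpha,5\eta)$-motion. On both curves $(r,\tau)$ stays within $\eta$ of its initial value, and $\tilde y$ stays within $\eta$ of the range of $y$. So the new motion lies in $K^{4\eta}$. \eop

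For $\xi=(y,r,\tau)\in K^\eta$, define
\[
S_0(\xi)=r+\sup\{\Delta r+c\,\Delta\tau:\ \mbox{itineraries starting at }\xi\}.
\]
Then $0\le S_0-r\le C'$, and $\Delta(S_0+c\tau)\le0$ over each step. Small translates of an itinerary are itineraries, so $S_0$ is lower semicontinuous and hence measurable. Put $S_0=r$ outside $K^\eta$.

Let $S$ be the convolution of $S_0$ with a smooth even probability density. We choose its support radius to be less than $\eta/2$, and so small that $F$ and $h$ vary by at most $\eta/4$ over that distance. Then $S-r$ and all its derivatives are bounded. Every translate by a point of the support of a step in $K^{\eta/2}$ with $\lambda\le\eta/2$ is again a step. Therefore
\begin{equation}\label{mono}
\Delta(S+c\tau)\le0\quad\mbox{over each step in $K^{\eta/2}$ with $\lambda\le\eta/2$}.
\end{equation}
Apply this with $\varepsilon=0$ to short segments that have constant $w$ and velocity $F+u$, where $|u|<\eta/2$. We obtain
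\begin{equation}\label{a2}
S_yF+(\eta/2)|S_y|\le0\quad\mbox{on }K^{\eta/2}.
\end{equation}

\subsection{Construction of $U$}

\begin{lemma}\label{avg}
The integral of $S_\tau+S_rh+3c/4$ is bounded above, uniformly over all $(0,\eta/4)$-motions in $K^{\eta/4}$.
\end{lemma}

\pf Write $z=(r,\tau)$, which is constant along the motion, and $g=(h,1)$. Suppose the motion starts at time $0$. Put $I_j=[(j-1)T,jT]$ and $y_j=y(jT)$. Let $\varepsilon>0$ be small. The constants $C_1,C_2,C_3$ below depend on neither $\varepsilon$ nor the motion.

Let $e_0=0$, and let $e_1,e_2$ be the standard basis of $\R^2$. By (\ref{mono}), each function $S(y(t),z+\varepsilon e_i)$ is nonincreasing in $t$. Let $d_j$ be the sum of the three decreases over $I_j$. Since $0\le S-r\le C'$, we have $\sum_jd_j\le3C'$.

On $I_j$, let $z$ drift with velocity $\varepsilon g$, where $g$ is evaluated along the given motion. For small $\varepsilon$, this produces a step to which (\ref{mono}) applies. Thus
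\[
S\Big(y_j,\,z+\varepsilon\int_{I_j}g\,dt\Big)\le S(y_{j-1},z)-c\varepsilon T .
\]
Taylor's formula gives
\[
S_z(y_j,z)\int_{I_j}g\,dt\le-cT+C_1\varepsilon+d_j/\varepsilon .
\]
Each component of $S_z(y,z)$ is within $O(\varepsilon)$ of a difference quotient $[S(y,z+\varepsilon e_i)-S(y,z)]/\varepsilon$. These quotients vary by at most $d_j/\varepsilon$ on $I_j$. So $|S_z(y(t),z)-S_z(y_j,z)|\le C_2(\varepsilon+d_j/\varepsilon)$ on $I_j$, and
\[
\int_{I_j}(S_\tau+S_rh)\,dt\le-cT+C_3(\varepsilon+d_j/\varepsilon).
\]
Fix $\varepsilon$ with $C_3\varepsilon\le cT/4$, and sum over $j$. The last incomplete interval contributes a bounded amount. \eop

For $\xi\in K^{\eta/4}$, let $U_0(\xi)$ be the supremum of the integral in Lemma \ref{avg} over all $(0,\lambda)$-motions in $K^{\eta/4}$ that start at $\xi$ and have $\lambda<\eta/4$. Put $U_0=0$ elsewhere. This function is nonnegative, bounded, and lower semicontinuous. Along each of these motions,
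\[
\Delta U_0+\int(S_\tau+S_rh+3c/4)\,dt\le0 .
\]
Let $U$ be a mollification of $U_0$. Choose the radius to be less than $\eta/8$, and so small that over this distance $F$ varies by at most $\eta/16$ and $S_\tau+S_rh$ varies by at most $c/4$. Averaging over translates as before, we get
\[
\Delta U+\int(S_\tau+S_rh+c/2)\,dt\le0
\]
along all $(0,\eta/8)$-motions in $K^{\eta/8}$. Hence $S_\tau+S_rh+U_yF\le-c/2$ on $K^{\eta/8}$. This set contains $X_\kappa$ for $\kappa=\eta/10$. In view of (\ref{a2}), the pair $(S,U)$ is a $C^\infty$ frozen certificate. This proves Theorem \ref{th1}.

\section{More General Growth Rates}\label{nonex}

In Theorem \ref{th1}, the linear margin forces exponential decay for each large $\alpha$. To allow slower decay, we use the change of gauge from \cite[Section 5]{MM}. Let $\mu:[0,\infty)\to[0,\infty)$ be $C^1$ and positive definite, with $\int_1^\infty dl/\mu(l)=\infty$. Redefine
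\begin{equation}\label{gauge}
\rho=\int_1^{|x|}\frac{dl}{\mu(l)},\qquad h=\frac{x^\top f}{|x|\,\mu(|x|)},
\end{equation}
and keep the definitions of $v$, $H$, $\zeta=\tanh\rho$, and $F$. A margin $\delta$ now allows radial errors of size $\delta\mu(|x|)$ and tangential errors of size $\delta|x|$.

\begin{theorem}\label{th2}
Let Assumption \ref{as1} hold with the definitions (\ref{gauge}). Then Theorem \ref{th1} remains true with two changes. The estimate in (iii) becomes
\[
\rho(t)\le\rho(t_0)+C\alpha-c_0(t-t_0),
\]
and the Lyapunov function is $V_\alpha^{\,p}$, where $p=\max_{[0,1]}\mu'$.
\end{theorem}

\pf Since $\mu(s)\le ps$ on $[0,1]$, the map $|x|\mapsto e^\rho$ is of class $\mathcal{K}_\infty$. The change of variables $\tilde x=e^\rho x/|x|$ therefore preserves UGAS, and $\ln|\tilde x|=\rho$. Apply Theorem \ref{th1} in the variable $\tilde x$.

It remains to check smoothness at $x=0$. Integrating $\mu'/\mu\le p/\mu$ gives $e^{2p\rho}\le(\mu(|x|)/\mu(1))^2$ for $|x|\le1$. For fixed $\alpha$, the first derivatives of $V_\alpha^{\,p}$ are $O\big(e^{2p\rho}(1/\mu(|x|)+1/|x|)\big)$, which tends to zero with $x$. \eop

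For example, the scalar system $\dot x=x(1+x^2)^{-1/2}[1-90\cos^2(t/\alpha)]$ of \cite{MM} is covered by $\mu(s)=s(1+s^2)^{-1/2}$. The choice $\mu(s)=s^3/(1+s^2)$ covers oscillators such as
\[
\dot x_1=x_2,\qquad \dot x_2=-x_1-a(t/\alpha)\,x_2^3/(1+|x|^2),
\]
where $a$ is bounded and uniformly continuous. None of their frozen systems is exponentially stable, even locally.

\section{Generic Systems}\label{gen}

We next ask when stability alone implies the existence of a certificate. In this section $\theta$ and $w$ are absent, and $\rho=\ln|x|$. Let $\mathcal{X}$ be the Banach space of fields $f(x,\tau)$ that satisfy Assumption \ref{as1} and have period $1$ in $\tau$, with the norm $\sup|f|/|x|$.

\begin{theorem}\label{th3}
For every $f$ in a dense $G_\delta$ subset of $\mathcal{X}$, the system $\dot x=f(x,t/\alpha)$ is UGAS for all sufficiently large $\alpha$ if and only if it has a frozen certificate.
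\end{theorem}

\pf By Theorem \ref{th1}, the set $\mathcal{C}$ of fields with a certificate is open. Let $\mathcal{O}_j$ be the interior of the set of fields that fail to be UGAS for some $\alpha\ge j$. By Baire's theorem, it suffices to show that each $\mathcal{C}\cup\mathcal{O}_j$ is dense. So let $f\notin\mathcal{C}$ and $\delta\in(0,1/10)$. By Theorem \ref{th1}, there is $\alpha\ge j$ for which the system is not UGAS with margin $\delta$. Choose $R$ as in the proof of Lemma \ref{key}. We claim that one of the following holds, with a period that is a multiple of $\alpha$:
\begin{itemize}
\item[(a)] a limit system has a $5\delta$-solution for which $v$ and $\dot\rho$ are periodic and $\dot\rho$ has positive mean;
\item[(b)] the system itself has a periodic $5\delta$-solution.
\end{itemize}

Suppose first that an end contains arbitrarily long $\delta$-solutions along which $\rho$ never falls by $1$ from its initial value. Apply the decomposition in the proof of Lemma \ref{loops} to $v$, with $\alpha$ as the unit of time. On a long enough solution, one of the resulting intervals has average $\dot\rho$ at least $-\delta$. Closing $v$ on that interval and adding $2\delta$ to $\dot\rho$ gives (a).

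Otherwise there is $T_1$ such that $\Delta\rho+\Delta t/T_1\le1+LT_1$ along $\delta$-solutions in either end, as in (\ref{endest}). Since UGAS with margin $\delta$ fails, there must be arbitrarily long $\delta$-solutions that start and finish in $|\rho|\le R$. By the same estimate, each of their visits to an end has bounded duration. So they all lie in one compact set. A long one nearly repeats a state after a multiple of $\alpha$, and closing it gives (b).

Let $\gamma(t)$ be the periodic curve, namely $v(t)$ in case (a) and $(\rho(t),v(t))$ in case (b). If $\gamma(t)=\gamma(t+i\alpha)$ for a positive integer $i$ with $i\alpha$ less than the period, split $\gamma$ into two curves with smaller periods. In case (a), one of them retains the positive mean. After finitely many splittings, the points $\gamma(t+i\alpha)$ within one period are distinct for every $t$. By mollifying and projecting, we may also assume that the solution is smooth, with $6\delta$ in place of $5\delta$.

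At points $\xi$ with $|\xi-\gamma(t)|\le d$, replace the field that drives $\xi$ by the tangential part of $\dot\gamma(t)-\delta(\xi-\gamma(t))/d$. Interpolate back to the original field at distance $2d$. In case (a), also replace $h$ by $\dot\rho(t)$ in this tube. In that case we make both changes in the relevant end, fully for $|\rho|\ge R+1$ and with a cutoff on $R\le|\rho|\le R+1$.

For small $d$, the new field belongs to $\mathcal{X}$, is within $O(\delta)$ of $f$, and points strictly into the tube $|\xi-\gamma(t)|\le d$. The last property persists for all nearby fields. In case (b), it rules out attractivity. In case (a), solutions in the tube gain a fixed amount of $\rho$ per period while $|\rho|\ge R+1$, and this also persists. That rules out stability in the lower end and boundedness in the upper end. Hence the new field lies in $\mathcal{O}_j$. \eop

\section{Examples}\label{ex}

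Our first example shows that the margin cannot be dropped for every system. The second shows why $S$ must be more general than in \cite{MM}.

\subsection{Stability without a uniform margin}

The system $\dot x=A(t/\alpha)x$ with $A(\tau)={\rm diag}(-1+3\cos\tau,\,-1-3\cos\tau)$ is UGAS for all $\alpha>0$. Add the error $\delta(x_2,x_1)$. The positive quadrant is then invariant. The new frozen matrix is symmetric, and its top eigenvalue $\ell(\tau)\ge-1+3|\cos\tau|$ has a smooth periodic eigenvector $p(\tau)$ with positive entries. In the positive quadrant,
\[
\frac d{dt}(p^\top x)\ge\big(\ell(t/\alpha)-C_\delta/\alpha\big)\,p^\top x
\]
for some constant $C_\delta$. The mean of $\ell$ is at least $6/\pi-1>0$. So for each $\delta>0$, the perturbed system is unstable for all large $\alpha$, and there is no frozen certificate.

\subsection{A system with an intermittent trap}\label{trap}

Let $a$ and $b$ have period $5$, be affine between consecutive integers, and take the values
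\[
\begin{array}{c|rrrrr}
\tau&0&1&2&3&4\\ \hline
a&-1&0&-6&0&3\\
b&-1&1&1&0&3
\end{array}
\]
Consider the scalar system $\dot x=h(\ln|x|,t/\alpha)\,x$. Here $h(\rho,\tau)$ equals $a(\tau)$ for $\rho\le0$, equals $b(\tau)$ at $\rho=1$, equals $-1$ for $\rho\ge2$, and is affine in $\rho$ on $[0,1]$ and $[1,2]$. For $1\le\tau\le3$, the frozen system has the nonzero equilibrium $\rho_*=1+b/(1+b)$. Note that $\int_1^3a=-6$ and $\int_3^6a=2$.

\smallskip
{\em A certificate exists.} Take $\delta=1/100$ and $\alpha\ge50$. All $\delta$-solutions enter the invariant set $\rho\le2$ at a uniform rate. Suppose that $\rho=\rho_0\le2$ at $\tau=0$. For $0\le\tau\le1/8$, we have $h\le-3/4$ at every $\rho$. Hence for $1/8\le\tau\le5$,
\[
\rho\le\rho_0+\alpha\Big(-\frac3{32}+5\delta+\int_{1/8}^\tau a\Big).
\]
Indeed, the right side is negative on this interval, so the solution stays where $h=a$. Thus $\rho$ falls by at least $3\alpha$ per period, and Theorem \ref{th1} applies.

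\smallskip
{\em No certificate has the form $S=r+Q(y,\tau)$.} Suppose one does, and regard $Q$ as a function of $(\rho,\tau)$ for $x>0$. By $A_2$, $Q_\rho\le0$ where $h\ge0$, and $Q_\rho=0$ where $h=0$. Applying this at $\tau=1$ and $\tau=3$ gives
\[
Q(\rho_*(1),1)\le Q(-\infty,1),\qquad Q(-\infty,3)=Q(\rho_*(3),3).
\]
The field $F$ vanishes at $\rho_*$ and at $-\infty$. So $A_3$ shows that $Q(\rho_*(\tau),\tau)$ decreases on $[1,3]$, and that $Q_\tau(-\infty,\tau)\le-a(\tau)$. Altogether, $Q(-\infty,6)\le Q(-\infty,1)-2$. The same drop occurs in every period, which contradicts $A_1$.

\smallskip
{\em No function $V$ satisfies (\ref{mm}).} The nonzero equilibrium would force $q\le0$ on $[1,3]$ modulo $5$. Let $\tau$ cross these intervals at speed $1$, and the remaining ones at speed $1/\alpha$. For large $\alpha$, (\ref{mm}) would bound $V$ by a constant multiple of its initial value, so the origin would be stable. But while $\rho\le0$, this schedule increases $\rho$ by $2\alpha-6$ per period.

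\section{Input-to-State Stability}\label{iss}

The authors of \cite{MM} suggested extending their construction to actuator and measurement errors. In the setting of Theorem \ref{th1}, this requires no further hypothesis. Consider
\begin{equation}\label{ctrl}
\dot x=f(x+u_1,\theta,t/\alpha,w)+u_2,\qquad\dot\theta=\omega,
\end{equation}
where $u=(u_1,u_2)$ is measurable and essentially bounded.

\begin{corollary}
Let Assumption \ref{as1} and condition (i) of Theorem \ref{th1} hold, with $\rho=\ln|x|$. There are $\gamma,B,c,\alpha_0>0$ such that for all $\alpha\ge\alpha_0$, we have $\dot V_\alpha\le-cV_\alpha$ along (\ref{ctrl}) whenever $|u|\le\gamma|x|$. Consequently,
\[
|x(t)|\le e^{4B\alpha}\max\big\{e^{-c(t-t_0)/2}|x(t_0)|,\ |u|_\infty/\gamma\big\},\qquad t\ge t_0 .
\]
\end{corollary}

\pf Take a frozen certificate and the constants of Section \ref{suff}. The quotient $f/|x|$ is a bounded, uniformly continuous function of $y$. If $|u|\le\gamma|x|$, then replacing $x$ by $x+u_1$ changes $y$ by $O(\gamma)$. So for small $\gamma$, the right side of (\ref{ctrl}) is within $\delta|x|$ of $f(x,\theta,t/\alpha,w)$, and (\ref{bounds}) applies. In particular, $\dot V_\alpha\le-cV_\alpha$ whenever $V_\alpha\ge e^{4B\alpha}(|u|_\infty/\gamma)^2$. The estimate follows. \eop

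\section{Conclusion}\label{concl}

Under Assumption \ref{as1}, global stability at slow speeds with a speed-independent margin is equivalent to two inequalities for the frozen dynamics. It can always be proved with a Lyapunov function of the form (\ref{lf}), whether or not the frozen systems are stable. The same holds for the non-exponential systems of Section \ref{nonex}, with the margin described there.

Several cases are not covered. Our converse does not treat an arbitrary prescribed dependence on the fast time, or growth without limits at $0$ and $\infty$. For $n\ge2$, Theorem \ref{th2} does not treat margins, such as $\delta|x|^3$, that are of higher order in every direction. It would also be useful to know whether Theorem \ref{th3} holds in topologies that control derivatives of $f$.

\end{document}
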